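# Proper learning of fixed-size networks with membership queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a small formula or neural network to labeled examples is NP-hard. Angluin showed that membership queries remove this obstacle for $k$-term DNF. We show that they remove it whenever the variables come in a bounded number of interchangeable types and the difficulty lies in assigning the types. In particular, networks with a fixed number of units and bounded integer input weights, of any depth, are properly PAC learnable with membership queries in polynomial time under every distribution.

For exact identification, one algorithm learns every such Boolean class in time within a polynomial factor of its optimal number of queries. This time is polynomial for circuits with $k$ gates and for intersections of $k$ halfspaces with bounded weights. If the weights may be as large as $n^\alpha$, proper learning with queries is NP-hard already for two halfspaces.

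## 1 Introduction

A learning algorithm is *proper* if its hypotheses have the same form as the target. Pitt and Valiant [17] showed that proper learning of 2-term DNF from examples is NP-hard. Blum and Rivest [8] showed the same for a network of three threshold units. Applied to sets of size three, their reduction from set splitting needs only the input weights $-1$ and $2$.

Angluin [4] proved that, for fixed $k$, the $k$-term DNF formulas can be properly learned in polynomial time once membership queries are allowed. Her algorithm uses a *discriminant*, a table of literals that tells each pair of terms apart. This leaves open whether the effect is a property of terms, or whether queries defeat hardness results of this kind in general.

The faster algorithms for $k$-term DNF [3, 9] are improper. So is the use of the automaton learner [5] for small networks with small weights. Baum [6] and Kwek and Pitt [16] learn certain threshold networks by searching along line segments for the boundary, which requires queries outside the Boolean cube. On the cube, the closest work we know concerns one halfspace with small weights [1] and disjunctions of threshold functions with 0/1 weights [14]. On the negative side, Aizenstein, Hegedüs, Hellerstein and Pitt [2] showed that unions of $k\ge3$ halfspaces have no proper polynomial-time query algorithm unless NP = co-NP.

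Our main result is that the effect is general and follows from symmetry alone. In both hardness results above, each variable is attached to the device in one of a constant number of ways, and the difficulty is to decide which. We show that membership queries always overcome this difficulty in polynomial time, whatever the device computes (Theorem 1). The number of queries is linear, and each query is a rearrangement of a training example.

We then turn to exact identification with proper equivalence queries. For these classes, polynomially many queries suffice if and only if randomized polynomial time does (Theorem 4). This extends Angluin's theorem to circuits of any depth and to the Blum–Rivest network with bounded weights (Theorem 5). Finally, we show that some restriction on the weights is necessary, by extending the hardness result of [2] to two halfspaces (Theorem 11).

## 2 Preliminaries

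### 2.1 Classes with few types

There are $n$ variables, numbered $1,\ldots,n$. They take values in a set $\Sigma$, such as the bits or the rationals. If $x$ is a vector of length $n$ and $\pi$ is a permutation, then $x\circ\pi$ is the vector whose $i$-th entry is $x_{\pi(i)}$. A ***sample*** is a finite set of labeled points of $\Sigma^n$.

A ***$t$-type class*** $\mathcal C$ consists, for each $n$, of functions $f_{\sigma,\theta}$ on $\Sigma^n$. The ***typing*** $\sigma$ ranges over $\{1,\ldots,t\}^n$, and the ***parameter*** $\theta$ ranges over a set of strings of length polynomial in $n$. We require three properties.

1. $f_{\sigma\circ\pi,\theta}(x\circ\pi)=f_{\sigma,\theta}(x)$ for every permutation $\pi$.
2. $f_{\sigma,\theta}(x)$ can be computed in polynomial time.
3. There is a polynomial-time procedure *FIT* that, given a typing $\sigma$ and a sample, finds a $\theta$ making $f_{\sigma,\theta}$ consistent with the sample, or reports that there is none.

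Property (3) is automatic if the parameters can be listed in polynomial time. It gives no help in choosing among the $t^n$ typings. In the following examples, $k$, $W$ and $d$ are constants.

*Circuits.* Take a circuit with $k$ AND and OR gates of unbounded fan-in, with negations free. The type of a variable records which of its two literals feed each gate, so $t=4^k$. The wiring among the gates may be prescribed, or may be the parameter.

*Neural networks.* Take an acyclic network of $k$ units, each applying a polynomial-time activation function to a weighted sum. Let the weights on the input variables be integers in $[-W,W]$. The type of a variable is its vector of outgoing weights, so $t\le(2W+1)^k$. The parameter lists the biases and the weights between units, with $O(\log n)$ bits each.

*Threshold networks with real weights.* For $k$ threshold units on Boolean inputs, all weights and biases may be arbitrary reals, provided the input weights take at most $d$ distinct values. These values become part of the parameter, and $t\le d^k$. Every comparison made by a unit is the sign of one of polynomially many integer linear forms in a constant number of unknowns. It therefore suffices to list one rational point in each face of the corresponding hyperplane arrangement, which takes polynomial time.

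### 2.2 Special notation

We write $x[i,j]$ for $x$ with entries $i$ and $j$ exchanged.

Suppose the variables are partitioned into ***blocks***. A ***block permutation*** maps every block to itself. The ***census*** of a typing lists the number of variables of each type in each block. With at most $t$ blocks there are at most $(n+1)^{t^2}$ censuses. Two typings have the same census exactly when they differ by a block permutation. The ***cells*** of a typing are the nonempty sets consisting of all variables of one type in one block.

### 2.3 Queries

The class $\mathcal C$ is known and the target $f=f_{\sigma^*,\theta^*}$ is not. A ***membership query*** at $x$ returns $f(x)$. An ***equivalence query*** names a pair $(\sigma,\theta)$. It returns *yes* if $f_{\sigma,\theta}=f$, and otherwise an arbitrary point at which the two functions differ. ***Exact identification*** means finding a pair with $f_{\sigma,\theta}=f$ by means of these two kinds of query.

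A ***proper PAC learner with membership queries*** receives labeled examples drawn from an unknown, arbitrary distribution and may ask membership queries. With probability at least $1-\delta$, it must output a pair $(\sigma,\theta)$ whose function differs from $f$ with probability at most $\varepsilon$ under that distribution.

## 3 The case $t=2$

The case of two types shows the idea. We want a member of $\mathcal C$ consistent with a given sample.

Rearrange the sample points by a random permutation and query them. If some label changes, then by making one exchange at a time we find $x,i,j$ with $f(x)\ne f(x[i,j])$. Thus $i$ and $j$ have different types. By Lemma 2 below, two more queries show, for any other variable, that it differs in type from $i$ or that it differs from $j$. This determines $\sigma^*$ up to the names of the types, and two calls to *FIT* finish the job.

The labels may almost never change, and finding $\sigma^*$ may then be infeasible. For instance, at any given Boolean point, the inequality $\sum_i\pm x_i\ge n/4$ is false for all but an exponentially small fraction of the balanced sign patterns.

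In this event, however, a randomly permuted copy of $f$ is probably consistent with the sample. We can generate the typing of such a copy without knowing $f$, by guessing how many variables have type 1 and placing them at random. So either the queries reveal the types, or a random guess is good enough.

## 4 Main result

**Theorem 1** *Let $\mathcal C$ be a $t$-type class. There is a randomized algorithm that, given any sample of $m$ points labeled by an unknown $f\in\mathcal C$, finds a pair $(\sigma,\theta)$ consistent with the sample. In expectation it makes $O(t(m+n))$ membership queries and $O(t(n+1)^{t^2})$ calls to FIT. Every query is a rearrangement of a sample point.*

*Consequently, for fixed $t$, the class $\mathcal C$ is properly PAC learnable with membership queries in polynomial time.*

With more than two types, some may be visible while others stay hidden. We need a way to record partial knowledge.

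### 4.1 Witnesses

A ***witness*** for a pair of variables $\{i,j\}$ is a point $x$ with $f(x)\ne f(x[i,j])$. We store both values with it. By property (1), a pair that has a witness has two different types in $\sigma^*$.

**Lemma 2** *Given a witness for $\{i,j\}$ and a third variable $v$, two membership queries produce a witness for $\{i,v\}$ or a witness for $\{j,v\}$.*

Let $x$ be the witness, and consider the sequence

$$x,\qquad x[i,v],\qquad x[i,v][j,v],\qquad x[i,v][j,v][i,v].$$

The last point is $x[i,j]$, so the values of $f$ at the two ends are known and different. Query the two middle points. Some two consecutive values differ, and consecutive points are related by exchanging $v$ with $i$ or with $j$. Lemma 2 follows.

### 4.2 Discriminants

Our counterpart of Angluin's table separates variables rather than terms. A ***discriminant*** for $f$ consists of

1. a partition of the variables into blocks, with one ***leader*** chosen in each block, and
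2. a witness for $\{v,r\}$ whenever $r$ is a leader and $v$ lies outside the block of $r$.

The leaders have pairwise different types, so a discriminant has at most $t$ blocks. A block may contain several types, and a type that no leader has may be spread over several blocks. The ***trivial*** discriminant has one block and no witnesses.

### 4.3 The main subprocedure

The input to *SPLIT* is a discriminant, a point $x$, and a block permutation $\pi$ such that $f(x)\ne f(x\circ\pi)$.

**The subprocedure *SPLIT***

1. Pass from $x$ to $x\circ\pi$ by fewer than $n$ exchanges within blocks, querying each point. This yields a witness for a pair $\{i,j\}$ inside one block. Let $r$ be the leader of that block.
2. Obtain a witness for $\{s,r\}$ for some $s\in\{i,j\}\setminus\{r\}$. If $r\in\{i,j\}$, we have one already. Otherwise use Lemma 2.
3. Remove $s$ from its block and make it the leader of a new block.
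4. For each variable $v$ that is not a leader, let $r_v$ be the leader of its block. Apply Lemma 2 to $v$ and the witness for $\{s,r_v\}$. If the result is a witness for $\{v,s\}$, leave $v$ where it is. Otherwise move $v$ to the block of $s$.

**Lemma 3** *SPLIT makes at most $3n$ membership queries and produces a discriminant with one more block.*

Before the call, $s$ has a witness against every leader except $r$, and step (2) supplies the missing one. So all pairs of leaders have witnesses, and step (4) can be carried out.

A variable $v$ that stays needs only one new witness, against $s$. A variable that moves needs only one new witness, against $r_v$. In each case this is the witness that step (4) found. Step (1) uses at most $n$ queries, and Lemma 2 is applied at most $n$ times. This establishes Lemma 3.

### 4.4 The learning algorithm

Start with the trivial discriminant and repeat the following round.

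1. For every census of the current blocks, draw a typing $\sigma$ uniformly from those with that census, and call *FIT* on $\sigma$ and the sample. If it returns $\theta$, output $(\sigma,\theta)$ and halt.
2. Draw a uniformly random block permutation $\pi$, and query $f(x\circ\pi)$ for every sample point $x$. If some answer differs from $f(x)$, call *SPLIT* on one such $x$.

Any output is consistent with the sample. To bound the number of rounds, fix the current discriminant and put

$$p=\Pr_\pi\,[\,f(x\circ\pi)=f(x)\text{ for every sample point }x\,].$$

When step (1) reaches the census of $\sigma^*$, the typing it draws is distributed as $\sigma^*\circ\pi^{-1}$ for a uniformly random block permutation $\pi$. By property (1),

$$f_{\sigma^*\circ\pi^{-1},\,\theta^*}(x)=f(x\circ\pi).$$

Hence step (1) halts with probability at least $p$. If step (2) is reached, it calls *SPLIT* with probability $1-p$. The probability that a round does neither is at most $(1-p)p\le1/4$.

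There can be at most $t-1$ calls to *SPLIT*, so the expected number of rounds is at most $4t/3$. This gives the stated bounds. Every point used by the algorithm is obtained by permuting a sample point.

For PAC learning, let $b$ bound the length of $\theta$. There are at most $t^n2^{b+1}$ hypotheses. By Occam's razor [10], any hypothesis consistent with

$$m=O\big((n\log t+b+1+\log(1/\delta))/\varepsilon\big)$$

random examples has error at most $\varepsilon$, except with probability $\delta/2$. Stopping after $O(t+\log(1/\delta))$ rounds adds at most $\delta/2$ to the failure probability. The proof of Theorem 1 is complete.

## 5 Exact identification

In this section, inputs and outputs are Boolean.

**Theorem 4** *Fix $t$ and a $t$-type class $\mathcal C$. Suppose some algorithm of unlimited computing power exactly identifies every member of $\mathcal C$, with probability at least $1/2$, using at most $Q$ queries. Then the algorithm of Section 5.2 exactly identifies every member in expected time $(Q+1)\cdot\mathrm{poly}(n)$, using at most $t$ equivalence queries.*

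**Theorem 5** *For fixed $k$ and $W$, the following classes are exactly identifiable in expected polynomial time:*

*(a) circuits with $k$ AND and OR gates, with either prescribed or unknown wiring among the gates;*

*(b) intersections of $k$ halfspaces with integer weights in $[-W,W]$, and likewise unions;*

*(c) networks with two hidden threshold units feeding one output threshold unit, with integer input weights in $[-W,W]$.*

### 5.1 The gap of a class

Given a partition into blocks, a ***slice*** is the set of points with a specified number of ones in each block. A function is ***block-symmetric*** if it is constant on each slice. The ***discrepancy*** of two functions is the largest fraction of any slice on which they differ.

The ***gap*** $\gamma$ of $\mathcal C$ is the least discrepancy between a member $g$ of $\mathcal C$ and a block-symmetric function $h\notin\mathcal C$, over all partitions into at most $t$ blocks. If there is no such $h$, put $\gamma=1$.

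The next lemma is a form of the certificate lower bound of [13, 15].

**Lemma 6** *Under the hypothesis of Theorem 4, $1/\gamma\le2(Q+1)$.*

Take $g$ and $h$ attaining the gap. Run the learner for up to $Q$ queries, answering as if the target were $h$. Since $h\notin\mathcal C$, each equivalence query has a counterexample, and any output also differs from $h$ at some point. Together with the membership queries, this gives at most $Q+1$ points.

For an independent, uniformly random block permutation $\pi$, the function $g^\pi(x)=g(x\circ\pi)$ belongs to $\mathcal C$. It differs from $h$ at any fixed point with probability at most $\gamma$. If it agrees with $h$ at all of our points, then the run is a legitimate, unsuccessful run on the target $g^\pi$. So against a teacher who uses our counterexamples whenever they are valid, the average success probability is at most $(Q+1)\gamma$. Lemma 6 follows.

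### 5.2 The identification algorithm

Start with the trivial discriminant and repeat the following phase.

1. Query one point in each slice. Let $h$ be the block-symmetric function with these values.
2. For every census, choose any typing $\sigma$ with that census. Form a sample containing one point for each possible list of numbers of ones in the cells of $\sigma$. Label it by $h$ and call *FIT*.
3. If some call succeeds, ask an equivalence query with one resulting pair $(\sigma,\theta)$. On *yes*, output that pair and halt. Otherwise let $x$ be the counterexample.
4. If no call succeeds, repeatedly query a random point in each slice until a point $x$ with $f(x)\ne h(x)$ appears.
5. Call *SPLIT* with $x$ and a block permutation taking $x$ to the point of its slice queried in step (1).

**Lemma 7** *This algorithm exactly identifies $f$ in expected time $\mathrm{poly}(n)/\gamma$, with at most $t$ equivalence queries.*

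Both $h$ and $f_{\sigma,\theta}$ depend only on the numbers of ones in the cells of $\sigma$. A successful call in step (2) therefore gives a representation of $h$.

Conversely, suppose $h=f_{\sigma',\theta'}$. Since $h$ is block-symmetric, $h=f_{\sigma,\theta'}$ for every $\sigma$ with the census of $\sigma'$, so some call succeeds. Thus step (4) is executed only if $h\notin\mathcal C$. In that case $f$ and $h$ have discrepancy at least $\gamma$, and the step takes at most $(n+1)^t/\gamma$ queries in expectation.

In either case $f(x)\ne h(x)$, so the call in step (5) is legal. Each phase halts or adds a block, so there are at most $t$ phases. This establishes Lemma 7 and, with Lemma 6, Theorem 4.

For Theorem 5, it remains to show that the relevant gaps are at least $1/\mathrm{poly}(n)$.

### 5.3 Circuits

The literals feeding one gate form a conjunction or the negation of a conjunction. A circuit with $k$ gates can therefore be written as $g=F(T_1,\ldots,T_k)$. Here $F$ depends only on the gates and their wiring, and each $T_j$ is a conjunction of literals, possibly empty or contradictory.

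**Lemma 8** *Let $t=4^k$, and let $h$ be block-symmetric for a partition into at most $t$ blocks. If $g$ and $h$ have discrepancy less than $(2n)^{-3t^2}$, then $h=F(T'_1,\ldots,T'_k)$ for some conjunctions $T'_j$.*

Call a cell of $g$ *large* if it has at least three variables. The *bulk* of a block is the union of its large cells. Whenever $T_j$ contains a positive literal from a bulk, add all positive literals of that bulk, and do the same for negative literals. Call the result $T'_j$, and let $g'=F(T'_1,\ldots,T'_k)$. We show that $g'(x)=h(x)$ for every $x$.

Choose a *triple* of variables in each large cell. Let $V$ consist of the triples and all variables outside the bulks, so that $|V|\le3t^2$. Both $g'$ and $h$ are unchanged by permutations within bulks. We may therefore assume that each bulk on which $x$ is nonconstant contains a nonconstant triple.

Now permute the entries of $x$ outside $V$ at random within each bulk. For each of the $2^{|V|}$ settings of $V$, the resulting point is uniform on a subset of a slice. This subset has relative size at least $n^{-|V|}$, because prescribing one more variable consistently costs a factor of at most $n$. By a union bound, some such permutation makes $g=h$ for all settings of $V$ simultaneously. Replace $x$ by this rearrangement.

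Two operations on the variables of $V$ now preserve the common value of $g$ and $h$:

- exchanging two entries in one block, which preserves $h$;
- changing a nonconstant triple to another nonconstant setting, which preserves $g$, since every $T_j$ involving that cell is false both before and after.

Suppose a nonconstant bulk has a constant triple $(a,a,a)$. Reset one of its nonconstant triples to $(a,1-a,1-a)$, and exchange one entry $1-a$ into the constant triple. Both triples are now nonconstant. Repeating this, we reach a point $x^*$ at which every triple of every nonconstant bulk is nonconstant, and $g(x^*)=h(x)$.

If $T_j$ involves a nonconstant bulk, then $T_j(x^*)=0=T'_j(x)$. Otherwise $T_j(x^*)=T_j(x)=T'_j(x)$. Hence $g(x^*)=g'(x)$. This establishes Lemma 8 and Theorem 5(a).

### 5.4 Intersections of halfspaces

Fix $W\ge1$. Here an ***inequality*** has the form $\ell\ge0$, where $\ell$ has an integer constant term and integer weights in $[-W,W]$.

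Suppose the variables are partitioned into at most $E$ cells, and the cells are grouped into blocks. Let $n_e$ be the size of cell $e$. The ***profile*** $y$ of a point lists the number $y_e$ of ones in each cell. The ***density*** $p_B$ of a block $B$ is its fraction of ones, and the ***deviation*** of a cell $e\subseteq B$ is $y_e-p_Bn_e$. A profile is ***$R$-central*** if all its deviations are at most $R$ in absolute value.

Rounding the numbers $p_Bn_e$ shows that every slice has a 1-central profile. We measure distance between profiles in the $\ell_1$ norm. Each deviation is a linear function of the profile, and changes by at most the distance moved.

The first lemma uses the proximity argument of Cook, Gerards, Schrijver and Tardos [11].

**Lemma 9** *There is a constant $G=G(E,W)$ with the following property. For all profiles $z,y$ and all $s\in[0,1]$, there is a profile $u$ within distance $G$ of $(1-s)z+sy$ such that every linear form with integer coefficients in $[-W,W]$ takes at $u$ a value between its values at $z$ and $y$.*

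Consider the cone of vectors at which each such form is either zero or has the sign it has at $y-z$. Only finitely many cones arise, and each is generated by finitely many integer vectors $d_i$. Write $y-z=\sum\mu_id_i$ with $\mu_i\ge0$, and put

$$u=z+\sum_i\lfloor s\mu_i\rfloor d_i.$$

Both $u-z$ and $y-u$ lie in the cone, which gives the claim about the forms. The coordinates are among the forms, so $u$ is a profile. Its distance from $(1-s)z+sy$ is at most $\sum\|d_i\|_1$. Lemma 9 follows.

We call $u$ a ***rounding*** of $(1-s)z+sy$. It satisfies every inequality that both $z$ and $y$ satisfy, and violates every inequality that both violate.

**Lemma 10** *There is a constant $R=R(k,W,E)$ with the following property. Let $g$ be a conjunction of at most $k$ inequalities whose weights are constant on each cell. If a block-symmetric function $h$ agrees with $g$ on all $R$-central profiles, then $h$ is a conjunction of the same number of inequalities.*

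We use induction on

$$\text{(number of inequalities)}+\text{(number of cells)}-\text{(number of blocks)},$$

which lies between $0$ and $k+E$. Let $r\ge1$ be a value of $R$ that suffices for all smaller cases. Below, $O(1)$ denotes a bound depending only on $k,W,E,r$. Choose an integer $L\ge r$ large compared with these bounds, and put $R=20L$. Call a profile *positive* if $g$ is true there.

*Reductions.* If there are no inequalities, then $g$ and $h$ are identically 1. Otherwise we may assume that $h$ is not identically 0, so there is a positive 1-central profile.

Suppose a cell of size less than $10L$ is not a whole block. Make it a block of its own. Then $h$ is still block-symmetric, and every deviation changes by at most $10L$. Every profile that is now $r$-central was previously $R$-central, so the induction hypothesis applies.

It also applies if some inequality can be deleted without changing $g$ on the $r$-central profiles. In that case we restore the count afterwards with the inequality $0\ge0$. We may therefore assume:

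(i) every cell that is not a whole block has at least $10L$ variables;

(ii) each inequality is the only one violated at some $r$-central profile.

*Replacing one inequality.* Fix one of the inequalities, $\ell\ge0$. We construct a block-symmetric $\ell'\le\ell$, with integer weights in $[-W,W]$, that is nonnegative at every positive 1-central profile.

Round closely spaced points on the segment from the profile given by (ii) to a positive 1-central profile, keeping the endpoints. All the resulting profiles satisfy the other inequalities. Among them are two $O(1)$-central profiles $z$ and $b$, at distance $O(1)$, such that

$$\ell(z)<0\le\ell(b).$$

In particular $b$ is positive and $\ell(b)=O(1)$.

Complementing all the variables of a block preserves the hypotheses. While treating $\ell$, we may thus assume that $b$ has density at most $1/2$ in every block.

Obtain $\ell'$ from $\ell$ by lowering each weight to the least weight in its block, and put $\Delta=\ell-\ell'\ge0$. Call a cell *heavy* if its weight was lowered. Call a block *uneven* if it has a heavy cell.

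**Claim.** Let $u$ be positive and $L$-central. Then $\ell'(u)\ge0$ if either

(A) $\Delta(u)\le2L$, or

(B) $\ell(u)\le2L$ and every uneven block has density at most $1/2$.

In case (A), a heavy cell contains at most $2L$ ones. By (i), its block has density at most $3L/(10L)$. So in both cases, each uneven block has density at most $1/2$, and a cell of least weight in it contains at least $5L-L=4L$ zeros.

Suppose $\ell'(u)<0$. As long as $\ell\ge0$ we have $\Delta>0$, so some heavy cell contains a one. Move that one to a cell of least weight in the same block. This preserves the slice and $\ell'$, and lowers both $\ell$ and $\Delta$ by at least 1. In either case, $\ell$ becomes negative within $2L+1$ moves, and there is room for that many.

We have reached an $R$-central profile in the slice of $u$ at which $g=0$. But $h=1$ on that slice. This contradiction establishes the claim.

Case (B) applies to $b$ and gives $\Delta(b)\le\ell(b)=O(1)$. Hence $\Delta(z)=O(1)$ as well.

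Now let $y$ be any positive 1-central profile, and suppose that $\ell'(y)<0$. By case (A), $\Delta(y)>2L$. So there is an $s\in[0,1]$ with

$$\Delta\big((1-s)z+sy\big)=L.$$

Let $z_s$ be a rounding of $(1-s)z+sy$, and let $b_s$ be a rounding of $(1-s)b+sy$. These profiles are $O(1)$-central and at distance $O(1)$ from each other, and $\Delta=L\pm O(1)$ at both.

The profile $b_s$ is positive because $b$ and $y$ are. Case (A) gives $\ell(b_s)\ge\Delta(b_s)\ge L-O(1)$, and therefore $\ell(z_s)\ge0$. The other inequalities hold at $z_s$ because they hold at $z$ and $y$. So $z_s$ is positive, and case (A) gives $\ell'(z_s)\ge0$.

However, $\ell'(z)\le\ell(z)<0$ and $\ell'(y)<0$, so Lemma 9 gives $\ell'(z_s)<0$. This contradiction shows that $\ell'(y)\ge0$, as required.

*Conclusion.* Construct $\ell'$ for each inequality of $g$, and let $g'$ be the conjunction of the new inequalities. Then $g'\le g$, and $g'$ is true at every positive 1-central profile. Thus $g'=g=h$ on all 1-central profiles. Both $g'$ and $h$ are block-symmetric, and every slice has such a profile, so $g'=h$. This establishes Lemma 10.

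To bound the gap, take $E=t^2$. We show that an $R$-central profile $y$ accounts for an inverse-polynomial fraction of its slice.

Let $\beta(N,p,j)$ be the binomial probability of $j$ successes in $N$ trials of probability $p$. A block $B$ of density $p$ contributes to this fraction the factor

$$\frac{\prod_{e\subseteq B}\binom{n_e}{y_e}}{\binom{|B|}{p|B|}}
=\frac{\prod_{e\subseteq B}\beta(n_e,p,y_e)}{\beta(|B|,p,p|B|)}
\ \ge\ \prod_{e\subseteq B}\beta(n_e,p,y_e).$$

If $p$ is 0 or 1, the factor is 1. Otherwise $1/n\le p\le1-1/n$, so consecutive binomial probabilities differ by a factor of at most $n^2$. A mode lies within 1 of $pn_e$ and has probability at least $1/(n+1)$. The profile therefore accounts for a fraction at least

$$(n+1)^{-(2R+3)t^2}$$

of its slice.

If $g$ and $h$ have smaller discrepancy than this, they agree on all $R$-central profiles, and Lemma 10 puts $h$ in the class. So this quantity is a lower bound on the gap for intersections. Unions follow by negating the output.

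The class in part (c) consists of the intersections and the unions of two halfspaces. Its gap is at least the smaller of their gaps. The proof of Theorem 5 is complete.

## 6 Large weights

**Theorem 11** *Fix $\alpha>0$. Unless RP = NP, intersections of two halfspaces over $\{0,1\}^n$ with integer weights of absolute value at most $n^\alpha$ are neither exactly identifiable nor properly PAC learnable with membership queries in randomized polynomial time. This holds even if the two halfspaces of a hypothesis may have arbitrary rational weights.*

As in [8], we reduce from set splitting. The new point is to make the entire target function independent of the splitting, so that queries reveal nothing about it.

An instance consists of $N$ elements and a collection of three-element sets, with every element in exactly four sets. It is NP-complete to decide whether the elements can be colored with two colors so that no set is monochromatic [12].

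Introduce a variable $(p,a)$ for each element $p$ and each map $a$ from the four sets containing $p$ to $\{1,2,3\}$. There are $n=81N$ variables. For each element $p$, set $C$ and index $i\in\{1,2,3\}$, put

$$A_p=\{(p,a):a\text{ arbitrary}\},\qquad B_{C,i}=\{(p,a):p\in C,\ a(C)=i\}.$$

We identify these sets with their indicator vectors and call them the ***special*** points. Each has exactly 81 ones, and

$$\sum_{p\in C}A_p=B_{C,1}+B_{C,2}+B_{C,3}.\tag{1}$$

**Lemma 12** *In polynomial time one can find an affine function $\Lambda$, with integer coefficients bounded by a polynomial in $n$, whose zeros in $\{0,1\}^n$ are exactly the special points.*

Let $H$ be the linear span of the special points. We first show that a Boolean point $x\in H$ with 81 ones is special. Its entries have the form

$$x(p,a)=c_p+\sum_{C\ni p}d_{C,a(C)}.$$

If $d_{C,i}$ never depends on $i$, then $x$ is constant on each $A_p$, and so equals one of them. Otherwise $d_{C,i}>d_{C,j}$ for some $C,i,j$. For every $(p,a)\in B_{C,i}$, changing $a(C)$ to $j$ lowers the entry, so $x(p,a)=1$. Hence $x=B_{C,i}$.

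The vectors

$$A_p,\qquad B_{C,1}-B_{C,2},\qquad B_{C,1}+B_{C,2}-2B_{C,3}$$

span $H$, by (1). They are pairwise orthogonal. For distinct sets $C$, this is because on each $A_p$ they are mean-zero functions of different coordinates of $a$. Their squared lengths are 81, 162 and 486. So if $P$ is the orthogonal projection onto $H^\perp$, then $486P$ is an integer matrix with entries of absolute value at most 486.

For each nonspecial Boolean $x$ with 81 ones, $u\mapsto u\cdot Px$ is a nonzero linear form. There are at most $n^{81}$ such forms. Choose $u\in\{0,\ldots,n^{81}\}^n$ one coordinate at a time so that none of them vanishes. This is possible because each form forbids at most one value, at the last coordinate it involves.

Put $v=486Pu$ and $D=1+\|v\|_1$, and define

$$\Lambda(x)=D\Big(\sum_ix_i-81\Big)+v\cdot x.$$

A Boolean $x$ is a zero of $\Lambda$ exactly when it has 81 ones and $v\cdot x=0$, that is, exactly when it is special. This establishes Lemma 12.

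Let $f$ be true at the points $B_{C,i}$ and false everywhere else. We can evaluate $f$ without knowing a coloring.

Suppose a valid coloring exists, with colors 1 and 2. Let $m_j$ be the linear form that gives $(p,a)$ weight $-1$ if $p$ has color $j$, and weight $2$ otherwise. Then

$$f(x)=1\iff m_1(x)+3n\Lambda(x)\ge0\ \text{ and }\ m_2(x)-3n\Lambda(x)\ge0.$$

Indeed, $|m_j(x)|\le2n$, so one inequality fails wherever $\Lambda\ne0$. At $A_p$, the inequality for the color of $p$ fails. At $B_{C,i}$, each $m_j$ is at least $27(-1-1+2)=0$. The weights are polynomially bounded, and adding polynomially many irrelevant variables brings them within the bound of the theorem.

Conversely, suppose an intersection of two halfspaces agrees with $f$ on the special points. Color $p$ by a halfspace that excludes $A_p$. By (1), a halfspace containing all three points $B_{C,i}$ cannot exclude all three points $A_p$ with $p\in C$. So the coloring is valid.

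Now simulate a learner up to its time bound, answering membership queries by $f$. For a PAC learner, use the uniform distribution on the special points, with $\varepsilon$ less than the probability of one point. For an equivalence query, return a misclassified special point if there is one.

Accept as soon as a query or an output classifies all special points correctly. This never happens if there is no valid coloring, and it happens with constant probability if there is one. Theorem 11 follows.

## 7 An example

We trace *SPLIT* on the three-unit network

$$f(x)=1\iff x_1+x_2-x_5\ge1\ \text{ and }\ x_3+x_4-x_5\ge1.$$

Its variables fall into the types $\{1,2\}$, $\{3,4\}$ and $\{5\}$. Start with one block, led by variable 1.

Suppose the sample contains the positive point $10100$, and a permutation turns it into the negative point $11000$. This gives a witness for $\{2,3\}$. Lemma 2, applied with the leader as third variable, finds $f(01100)=1$ and $f(11000)=0$. These points differ by exchanging variables 1 and 3, so 3 becomes a leader.

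Step (4) now tests the remaining variables against the witness $x=01100$. Values of $f$ are in parentheses.

| $v$ | $x$ | $x[3,v]$ | $x[3,v][1,v]$ | $x[3,1]$ | Witness for |
|---|---|---|---|---|---|
| 2 | 01100 (1) | 01100 (1) | 10100 (1) | 11000 (0) | $\{2,3\}$ |
| 4 | 01100 (1) | 01010 (1) | 11000 (0) | 11000 (0) | $\{4,1\}$ |
| 5 | 01100 (1) | 01001 (0) | 11000 (0) | 11000 (0) | $\{5,3\}$ |

Only variable 4 moves, and the blocks become $\{1,2,5\}$ and $\{3,4\}$. The first block still contains two types.

A later block permutation may turn $10100$ into the negative point $00101$, giving a witness for $\{1,5\}$. A second call to *SPLIT* then separates variable 5. Every block now has one type, so the next round tries the true typing if it has not already halted.

## 8 Remarks

Random permutations were used to test partial symmetry under the uniform distribution by Blais, Weinstein and Yoshida [7]. Here they also supply the hypothesis when the test finds nothing.

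The dependence on $Q$ in Theorem 4 cannot be dropped. The functions that are true at exactly one point form a 2-type class with an exponentially small gap, as the choice $h=0$ shows. We have not determined whether every fixed threshold architecture with bounded weights has an inverse-polynomial gap. By Lemmas 6 and 7, this purely combinatorial question decides whether those architectures are exactly identifiable in randomized polynomial time. Their proper PAC learnability does not depend on it.

Although Theorem 1 uses few queries, the exponent in its running time grows with $t$. For $k$-term DNF itself, Angluin's algorithm is faster and is deterministic. We do not know whether threshold networks can be properly learned in time $c(k,W)\cdot\mathrm{poly}(n)$ with a fixed exponent.
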